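# A Short Proof of the Characterization of Time-Indexed Scheduling Facets with Right-Hand Side 1 or 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Van Hoesel, and Savelsbergh characterized the facet inducing inequalities with integral coefficients and right-hand side 1 or 2 for the time-indexed polytope of partial single-machine schedules. We give a short, self-contained proof, for at least two jobs and a horizon $T\ge\sum_j p_j$. Their three structures with right-hand side 2 are read off from one set of formulas, and one connectivity argument proves sufficiency for all three. One side condition in the preprint statement of their result can fail at the ends of the horizon. We give an example, and prove the condition when the support avoids the first and last period. We also prove their theorem that the facets with right-hand side 2 and some coefficient 1 carry over to complete schedules if $T\ge\sum_j p_j+5p_{\max}$.

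**Key words:** scheduling, time-indexed formulation, facet inducing inequalities, node packing.

## 1 Introduction

Cutting plane algorithms depend on knowing strong valid inequalities. For machine scheduling, the search for these goes back to Balas [1985]. Sousa and Wolsey [1992] gave several classes of inequalities for the time-indexed formulation, and Crama and Spieksma [1996] studied this formulation for jobs of equal length.

Van den Akker, Van Hoesel, and Savelsbergh [1997, 1999], abbreviated AHS, determined all facets with integral coefficients and right-hand side 1 or 2 of the polytope of partial schedules. For right-hand side 2 they split the support into sets $L$, $M$, and $U$, and obtain three structures. They determine $M$ separately for each structure. They prove sufficiency by constructing independent directions, for which they refer in part to Van den Akker [1994]. Waterer, Johnson, Nobili, and Savelsbergh [2002] recast the problem as node packing. They gave alternative proofs of validity and maximality, and identified the inequalities as maximal clique inequalities and lifted 5-hole inequalities.

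This paper proves the characterization from first principles, with two simplifications. First, $L$, $M$, and $U$ are computed once, before any case distinction, and the three structures follow by substitution. Second, sufficiency is proved without these structures. It rests on one observation: if three placements of jobs in the support follow one another, then every compatible pair in the support contains a placement compatible with one of the three (Lemma 4). The same observation gives the 5-hole theorem in a few lines.

Theorems 1–3 give the characterization, and Property 5 deals with the side condition. Theorem 4 treats complete schedules on a long horizon. Statement numbers of AHS refer to their 1997 preprint.

## 2 Problem formulation

There are $n\ge2$ jobs with positive integral processing times $p_j$, and periods $1,\dots,T$, where $T\ge\sum_j p_j$. A *placement* is a pair $v=(j,s)$ with $1\le s\le T-p_j+1$. It runs job $j(v)=j$ from period $s(v)=s$ through period $f(v)=s+p_j-1$.

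We write $v\prec w$ if $j(v)\ne j(w)$ and $f(v)<s(w)$. Two placements are *compatible* if $v\prec w$ or $w\prec v$, and *conflict* otherwise. A *schedule* is a set of pairwise compatible placements. It is *complete* if it contains every job.

Let $P_{S^*}$ and $P_S$ be the convex hulls of the incidence vectors of all schedules and of all complete schedules. Validity and facets refer to $P_{S^*}$ unless $P_S$ is named. Since $P_{S^*}$ contains the origin and the unit vectors, it is full-dimensional, and each facet lies in exactly one hyperplane.

Let $ax\le b$ be valid, with $a$ integral and $b\in\{1,2\}$, and let $V$ be the support of $a$. A schedule $X$ is *tight* if its value $a(X)=\sum_{v\in X}a_v$ equals $b$. An inequality with $a\ge0$ is *maximal* if no coefficient can be raised by 1 without losing validity. Equivalently, every placement lies in a tight schedule. Each $v\notin V$ then has a *counterexample*: a tight schedule $X\subseteq V$ such that $X\cup\{v\}$ is a schedule.

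**Lemma 1.** *(a) If $ax\le b$ is facet inducing, then $0\le a_v\le b$ for all $v$, and the inequality is maximal.*

*(b) If $ax\le b$ is maximal and $cx=\gamma$ holds for all tight schedules, then $c_v=0$ for all $v\notin V$.*

**Proof.** (a) The facet does not lie in the hyperplane $x_v=0$, so some tight schedule $X$ contains $v$. Validity for $X\setminus\{v\}$ and $\{v\}$ gives the bounds.

(b) If $X$ is a counterexample for $v$, then both $X$ and $X\cup\{v\}$ are tight. □

Let $V_j$ be the set of placements of job $j$ in $V$. Denote its earliest member by $e_j$ and its latest by $z_j$, and put
$$l_j=f(e_j),\qquad u_j=s(z_j),\qquad l=\min_j l_j,\qquad u=\max_j u_j,$$
with $l_j=\infty$ and $u_j=-\infty$ if $V_j=\emptyset$. We write $l_{-i}$ and $l_{-ik}$ for the minimum of the $l_j$ with job $i$, or jobs $i$ and $k$, left out. The maxima $u_{-i}$ and $u_{-ik}$ are defined likewise. A job *attains* such a minimum or maximum if it is not left out and realizes the value.

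A *predecessor* of a placement $v$ is a $w\in V$ with $w\prec v$, and a *successor* is a $w\in V$ with $v\prec w$. So $v$ has a predecessor of job $k\ne j(v)$ exactly when $l_k<s(v)$, and a successor of that job exactly when $u_k>f(v)$.

Finally, let
$$I_j(t,t')=\{v: j(v)=j,\ f(v)\ge t,\ s(v)\le t'\}.$$
This is the interval $[t-p_j,t']$ of AHS, restricted to existing variables. We do not require $t\le t'$. Reversing time interchanges $s$ with $f$ and $l$ with $u$; "by symmetry" refers to this reversal.

## 3 Facet inducing inequalities with right-hand side 1

**Theorem 1.** *A valid inequality $x(V)\le1$ is facet inducing if and only if it is maximal. In that case the jobs can be numbered so that $l=l_1\le u_1=u$ and*
$$V_1=I_1(l,u),\qquad V_j=I_j(u,l)\quad(j\ge2).$$

**Proof.** Facets are maximal by Lemma 1(a). Conversely, let the inequality be maximal. An equation $cx=\gamma$ that holds for all tight schedules has $c_v=\gamma$ on $V$ and, by Lemma 1(b), $c_v=0$ elsewhere. So the face is a facet.

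Suppose $l<u$. A member of $V$ that finishes in period $l$ and one that starts in period $u$ conflict without overlapping. Hence they belong to one job, say job 1. Members of $V$ of other jobs overlap both, so each $V_j$ is contained in the stated set. The placements in the stated sets conflict pairwise, and maximality gives equality.

Suppose $u\le l$. Every placement in $I_j(u,l)$ overlaps every member of $V$, so it has no counterexample and lies in $V$. Let job 1 be a shortest job; it can finish in period $l$ and can start in period $u$. If $u=l$, this gives the claim. If $u<l$, then $2p_1\le T$ implies that job 1 can also finish in period $l-1$ or start in period $u+1$. That placement lies in $I_1(u,l)\subseteq V$, contrary to the definition of $l$ or $u$. □

## 4 Facet inducing inequalities with right-hand side 2

Write a valid inequality $ax\le2$ with coefficients in $\{0,1,2\}$ as $x(V^1)+2x(V^2)\le2$. If $V^1=\emptyset$, it is twice an inequality of Section 3. It is *decomposable* if it is the sum of two valid inequalities $x(W)\le1$ and $x(W')\le1$. Let $H$ be the graph on $V^1$ whose edges are the compatible pairs.

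**Lemma 2.** *The inequality is decomposable if and only if $H$ is bipartite. If it is facet inducing and $V^1\neq\emptyset$, then it is maximal and nondecomposable.*

**Proof.** A decomposition splits $V^1$ into two sets of pairwise conflicting placements, which two-color $H$. Conversely, a member of $V^2$ conflicts with all other members of $V$, so adding $V^2$ to both color classes gives a decomposition.

A facet induced by a decomposable inequality lies in the hyperplane $x(W)=1$. This must be the hyperplane $ax=2$, so $V^1=\emptyset$. Maximality is Lemma 1(a). □

### 4.1 The LMU-structure

*In Sections 4.1 and 4.2, the inequality is valid, maximal, and nondecomposable.*

Let $L$ consist of the members of $V$ without a predecessor, and $U$ of those without a successor. Put $M=V\setminus(L\cup U)$. A subscript $j$ restricts these sets to job $j$.

**Property 1.** *(a) $V^2=L\cap U$.*

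*(b) $M\ne\emptyset$. All predecessors and successors of an $m\in M$ belong to one job $i$, called its partner, and $e_i\prec m\prec z_i$.*

*(c) For every job $i$, some edge of $H$ avoids job $i$. Hence $l_{-i}<u_{-i}$, and at least three jobs occur in $V$.*

**Proof.** (a) By validity and maximality, a member of $V$ has coefficient 2 exactly when it conflicts with all other members.

(b) Neither $L$ nor $U$ contains a compatible pair, so $H$ would be bipartite if $M$ were empty. A predecessor and a successor of $m$ from different jobs would form, with $m$, a schedule of value at least 3.

(c) Otherwise job $i$ and the remaining jobs would two-color $H$. □

The following exchange step determines $L$, and by symmetry $U$.

**Lemma 3.** *Let $v\notin V$ have no predecessor. A counterexample $X$ for $v$ consists of successors of $v$, and it contains every job $k$ with $l_k\le f(v)$.*

**Proof.** The first claim is immediate. If such a job $k$ were missing, then $X\cup\{e_k\}$ would be a schedule of value at least 3. □

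**Property 2.** *(a) $L_j=I_j(l_j,l_{-j})$ and $U_j=I_j(u_{-j},u_j)$ for all $j$.*

*(b) Let job $i$ attain $l$, and let job $k\ne i$ attain $l_{-i}$ or $u$. Then $I_j(l_{-ik},l)\subseteq L_j$ for all $j$, with equality if $j\ne i,k$.*

*(c) Let job $i$ attain $u$, and let job $k\ne i$ attain $u_{-i}$ or $l$. Then $I_j(u,u_{-ik})\subseteq U_j$ for all $j$, with equality if $j\ne i,k$.*

**Proof.** By symmetry it suffices to treat $L$.

(a) By definition $L_j\subseteq I_j(l_j,l_{-j})$. A placement $v$ in the latter set has no predecessor. If $v\notin V$, then by Lemma 3 its counterexample contains job $j$ itself, which is impossible.

(b) A placement $v\in I_j(l_{-ik},l)$ has no predecessor. Suppose $v\notin V$, and let job $h$ attain $l_{-ik}$. By Lemma 3, a counterexample for $v$ is a pair $w\prec w'$ made up of jobs $i$ and $h$. Job $k$ is missing from it, so $l_k>f(v)\ge l_h$. Thus $k$ does not attain $l_{-i}$, and therefore $u_k=u$. Now $e_{j(w')}\prec w\prec z_k$ is a schedule of three members of $V$, a contradiction. For $j\ne i,k$, the reverse inclusion follows from (a). □

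To describe $M$, define for $i\ne j$
$$K_j^i=I_j\bigl(\max\{l_{-i},u_{-ij}\},\ \min\{u_{-i},l_{-ij}\}\bigr).$$

**Property 3.** *(a) $K_j^i\subseteq V$.*

*(b) If job $i$ attains $l_{-j}$ or $u_{-j}$, then $M_j=K_j^i\setminus(L_j\cup U_j)$.*

*(c) If $l_{-j}$ and $u_{-j}$ are attained by two different jobs, then $M_j=\emptyset$.*

**Proof.** (a) All predecessors and successors of $v\in K_j^i$ belong to job $i$. So a counterexample for $v$ would be a single placement $w\in V^2=L\cap U$ of job $i$. But then $s(w)\le l_{-i}\le f(v)$ and $s(v)\le u_{-i}\le f(w)$, so $v$ and $w$ overlap.

(b, c) Let $m\in M_j$. Then $l_{-j}<s(m)$ and $f(m)<u_{-j}$, so any job that attains $l_{-j}$ or $u_{-j}$ is the partner of $m$. This proves (c). If $i$ is the partner, then $f(m)\ge u_{-ij}$ and $s(m)\le l_{-ij}$. Also $f(m)\ge l_j\ge l_{-i}$ and $s(m)\le u_j\le u_{-i}$. Hence $m\in K_j^i$, and (b) follows from (a). □

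Properties 2 and 3 determine the inequality. The next property only removes redundant maxima and minima from the formulas.

**Property 4.** *For any two jobs, numbered 1 and 2, we have $l\le u_{-12}$ and $l_{-12}\le u$.*

**Proof.** By symmetry we prove only the first inequality. Suppose $u_{-12}<l$, and take $e_i\prec m\prec z_i$ as in Property 1(b). Both $m$ and $z_i$ start after period $l$, so $\{i,j(m)\}=\{1,2\}$.

Let job $k$ attain $u_{-12}$. The placement $(k,u_k+1)$ does not exist, since by Property 2(a) it would lie in $L_k$. Hence $u_k=T-p_k+1>p_i$, and job $i$ has a placement $v$ with $f(v)=u_k<l$.

This $v$ is outside $V$ and has no predecessor, and all its successors belong to job $j(m)$. Its counterexample is therefore a single $w\in V^2$ of job $j(m)$. Such a $w$ overlaps both $e_i$ and $z_i$. That is impossible, because $m$ has the same length as $w$ and fits between them. □

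### 4.2 Cases (1a), (1b), and (2)

The next theorem gives the structures of Theorems 4, 7, and 10 of AHS. Their remaining side condition is Property 5.

**Theorem 2.** *Let $x(V^1)+2x(V^2)\le2$ be facet inducing with $V^1\ne\emptyset$, or, more generally, valid, maximal, and nondecomposable. Then $V^2=L\cap U$, and the jobs can be numbered so that one of the following cases holds, with $M_j=K_j\setminus(L_j\cup U_j)$.*

**Case (1a).** *$l=l_1<l_2\le l^*$ and $u=u_1>u_2\ge u^*$, where $l^*=l_{-12}$ and $u^*=u_{-12}$.*

| Job | $L_j$ | $K_j$ | $U_j$ |
|---|---|---|---|
| $1$ | $I_1(l,l_2)$ | $I_1(u^*,l^*)$ | $I_1(u_2,u)$ |
| $2$ | $I_2(l_2,l)$ | $I_2(\max\{u^*,l_2\},\min\{l^*,u_2\})$ | $I_2(u,u_2)$ |
| $j\ge3$ | $I_j(l^*,l)$ | $I_j(u_2,l_2)$ | $I_j(u,u^*)$ |

*Moreover, $I_j(u_2,l)\subseteq L_j$ and $I_j(u,l_2)\subseteq U_j$ for $j\ge3$.*

**Case (1b).** *$l=l_1<l_2\le l^*$ and $u=u_1>u_3\ge u^*$, where $l^*=l_{-12}$ and $u^*=u_{-13}$, and no job $j\ge2$ has both $l_j=l_2$ and $u_j=u_3$.*

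| Job | $L_j$ | $K_j$ | $U_j$ |
|---|---|---|---|
| $1$ | $I_1(l,l_2)$ | $\emptyset$ | $I_1(u_3,u)$ |
| $2$ | $I_2(l_2,l)$ | $I_2(u_3,l^*)$ | $I_2(u,u^*)$ |
| $3$ | $I_3(l^*,l)$ | $I_3(u^*,l_2)$ | $I_3(u,u_3)$ |
| $j\ge4$ | $I_j(l^*,l)$ | $I_j(u_3,l_2)$ | $I_j(u,u^*)$ |

**Case (2).** *$l=l_1$ and $u=u_2$. Put $l'=l_{-12}$ and $u'=u_{-12}$.*

| Job | $L_j$ | $K_j$ | $U_j$ |
|---|---|---|---|
| $1$ | $I_1(l,\min\{l_2,l'\})$ | $I_1(u',\min\{l',u_1\})$ | $I_1(u,u_1)$ |
| $2$ | $I_2(l_2,l)$ | $I_2(\max\{u',l_2\},l')$ | $I_2(\max\{u_1,u'\},u)$ |
| $j\ge3$ | $I_j(l',l)$ | $\emptyset$ | $I_j(u,u')$ |

*Moreover, $I_2(l',l)\subseteq L_2$ and $I_1(u,u')\subseteq U_1$.*

**Proof.** If $l$ and $u$ are attained by two different jobs, we are in Case (2). Otherwise a single job, numbered 1, attains both and no other job attains either. We are then in Case (1a) if some job attains both $l_{-1}$ and $u_{-1}$, and in Case (1b) if none does.

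The columns $L_j$ and $U_j$, and the inclusions of Case (2), are instances of Property 2. The empty entries are instances of Property 3(c). For the other entries we apply Property 3(b) and check that $K_j=K_j^i$.

*Case (1a).* Property 4 gives $K_1^2=I_1(u^*,l^*)$. The entry for job 2 is $K_2^1$ by definition. Since $l_2<u_2$ by Property 1(c), we have $K_j^1=I_j(u_2,l_2)$ for $j\ge3$. This set lies in $V$ and contains $I_j(u_2,l)$ and $I_j(u,l_2)$, which gives the two inclusions.

*Case (1b).* Since $l_2<u_3$ by Property 1(c), we have $K_j^1=I_j(u_3,l_2)$ for $j\ge4$, and $K_2^1=I_2(u_3,\min\{u_3,l^*\})$. If a member of $I_2(u_3,l^*)$ started after period $u_3$, then $(2,u_3)$ would exist and lie in $K_2^1\subseteq V$. This contradicts $u_2<u_3$, so $K_2^1=I_2(u_3,l^*)$. Job 3 is symmetric.

*Case (2).* Property 4 gives $K_1^2=I_1(u',\min\{u_{-2},l'\})$. This set lies in $V_1$, so replacing $u_{-2}$ by $u_1\le u_{-2}$ does not change it. Job 2 is symmetric. □

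Property 9 and Theorem 7 of AHS add that $l^*\le u^*$ in Case (1b). This needs a hypothesis at the ends of the horizon.

**Property 5.** *In Case (1b), if no member of $V$ occupies period $1$ or period $T$, then $l^*\le u^*$.*

**Proof.** Suppose $u^*<l^*$. If $K_2=I_2(u_3,l^*)\subseteq V$ were nonempty, its latest member would not finish in period $T$, and so would start in period $l^*$. This contradicts $u_2\le u^*$. Hence $K_2=\emptyset$, and by symmetry $K_3=\emptyset$. Every job can be placed so as to occupy any given period, so it follows that $l^*<u_3$ and $l_2<u^*$.

Let job $k$ attain $l^*$. Since $f(e_k)<u_3<u$, the table shows that $e_k\in L$. Move $e_k$ one period earlier. The result is a placement $v\notin V$ without a predecessor, and $f(v)\ge u^*>l_2$. By Lemma 3, $v$ has a successor of job 2. This contradicts $u_2\le u^*$. □

**Example.** Let $(p_1,p_2,p_3)=(1,3,2)$ and $T=7$. Write $js$ for $(j,s)$, and consider
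$$x_{12}+x_{13}+x_{16}+x_{17}+x_{21}+x_{22}+x_{24}+x_{25}+x_{36}\le2 .$$
It is valid: if jobs 2 and 3 are both placed in $V$, they occupy periods 2, 3, 6, and 7. Every node of $H$ has a neighbor, and the other placements have the following counterexamples.

| Placement | $11$ | $14,15$ | $23$ | $31,32$ | $33$ | $34,35$ |
|---|---|---|---|---|---|---|
| Counterexample | $22,36$ | $21,36$ | $12,36$ | $24,17$ | $12,25$ | $21,17$ |

So the inequality is maximal. The graph $H$ contains the 5-cycle $12,24,17,21,36$, and Theorem 3 below shows that the inequality is facet inducing. It belongs to Case (1b), but $l^*=7$ and $u^*=5$.

**Remark.** Such examples arise only through truncation. Given an inequality as in Theorem 2, add $p_{\max}=\max_j p_j$ periods at each end of the horizon, and raise coefficients until the inequality is maximal again. The old coefficients do not change, and $H$ remains nonbipartite. The first and last placement of each job get coefficient 0, by Property 1(c) for the original inequality. So every facet in Theorem 2 is the restriction to the horizon of an inequality that satisfies all the conditions of AHS, including $l^*\le u^*$ in Case (1b).

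### 4.3 Sufficiency

This subsection does not use Properties 2–5 or Theorem 2.

**Lemma 4.** *Let $ax\le2$ be valid, and let $e\prec m\prec z$ be nodes of $H$. Then every edge of $H$ has an end adjacent to $e$, $m$, or $z$.*

**Proof.** By validity, $e$ and $z$ belong to the same job. Let $w\prec w'$ be an edge. One of its ends belongs to another job, and by symmetry we may assume that $w$ does. If $f(w)<s(z)$, then $w\prec z$. Otherwise $w'$ starts after both $e$ and $m$ have finished. These two belong to different jobs, so $e\prec w'$ or $m\prec w'$. □

The next theorem contains Theorems 5, 8, and 11 of AHS.

**Theorem 3.** *A valid inequality $x(V^1)+2x(V^2)\le2$ with $V^1\ne\emptyset$ is facet inducing if and only if it is maximal and nondecomposable.*

**Proof.** Necessity is Lemma 2. For sufficiency, Property 1(b) provides a path $e\prec m\prec z$ in $H$. By maximality every node of $H$ lies on an edge, so $H$ is connected by Lemma 4. By Lemma 2 it contains an odd cycle.

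Let $cx=\gamma$ hold for all tight schedules. Then $c_v=0$ outside $V$ by Lemma 1(b), and $c_v=\gamma$ on $V^2$. Every edge $vw$ of $H$ gives $c_v+c_w=\gamma$. These equations force $c_v=\gamma/2$ on the odd cycle, and then on all of $V^1$ by connectivity. Hence $c=(\gamma/2)a$, and the face is a facet. □

A *5-hole* is a set $C$ of five placements whose conflicting pairs form a 5-cycle. Its compatible pairs then form a 5-cycle as well. A *sequential lifting* of $x(C)\le2$ takes the other placements in some order and gives each the largest coefficient that preserves validity.

**Corollary 1** [Waterer, Johnson, Nobili, and Savelsbergh 2002]. *The facet inducing inequalities $x(V^1)+2x(V^2)\le2$ with $V^1\ne\emptyset$ are exactly the sequential liftings of 5-hole inequalities.*

**Proof.** A sequential lifting is integral and maximal, and its graph $H$ contains a 5-cycle. So it is facet inducing by Theorem 3.

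Conversely, given such a facet, let $C$ be a shortest odd cycle of $H$. It has no chord, and by validity it is not a triangle. The direction of $\prec$ cannot alternate around an odd cycle, so $C$ has consecutive nodes $e\prec m\prec z$. If $C$ had seven or more nodes, one of its edges would violate Lemma 4. So $C$ is a 5-hole.

Lift $V^2$ first. Next lift $V^1\setminus C$, in an order in which every node has an earlier neighbor in the connected graph $H$. Lift the placements outside $V$ last. Each placement $v$ forms a tight schedule by itself or with earlier placements, so it receives exactly the coefficient $a_v$. □

### 4.4 The original polytope

We now prove Theorems 6, 9, and 12 of AHS together.

**Lemma 5.** *Let $T\ge\sum_i p_i+5p_{\max}$, and let $X$ be a schedule of at most two placements. Let $v,v'$ be placements of one job $j$, possibly equal, each compatible with all members of $X$. Then there is a set $R$ such that $X\cup R\cup\{v\}$ and $X\cup R\cup\{v'\}$ are complete schedules.*

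**Proof.** Reserve the periods used by $X$, $v$, and $v'$. The others form at most five idle intervals. Insert the remaining jobs one by one, each at the left end of an idle interval. When job $k$ is inserted, at least $T-(\sum_i p_i-p_k+p_j)\ge5p_k$ periods are idle, so some interval has room for it. □

**Theorem 4.** *If $T\ge\sum_i p_i+5p_{\max}$, then every valid, maximal, and nondecomposable inequality $ax\le2$ is facet inducing for $P_S$.*

**Proof.** Let $cx=\gamma$ hold for all tight complete schedules. Fix a job $j$. We first show that $c$ is constant on the placements of $j$ outside $V$.

Consider the tight schedules $X\subseteq V$ that avoid job $j$. They exist by Property 1(c), and every placement of $j$ outside $V$ is compatible with one of them. Any two of them, $X$ and $X'$, together leave at least $p_j+3p_{\max}\ge4p_j$ periods idle. If these periods form at most four intervals, then some placement of $j$ is compatible with both.

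In particular, each such $X$ is compatible with some placement of $j$. All these placements lie outside $V$, and by Lemma 5 they have the same coefficient in $c$, say $\beta(X)$. We get $\beta(X)=\beta(X')$ whenever $X\cup X'$ leaves at most four idle intervals.

In the remaining case, $X\cup X'$ consists of four placements, no two of which overlap. Choose $w\in X$ and $w'\in X'$ of different jobs. Then $X''=\{w,w'\}$ is tight, and each of $X\cup X''$ and $X''\cup X'$ has only three members. Hence $\beta(X)=\beta(X'')=\beta(X')$, which proves the claim.

By subtracting multiples of the equations $\sum_s x_{js}=1$, we may now assume that $c$ vanishes outside $V$. By Lemma 5, every tight schedule in $V$ extends to a complete schedule, and by validity the added placements lie outside $V$. So $cx=\gamma$ holds for all tight schedules, and by Theorem 3 it is a multiple of $ax=2$. The face of $P_S$ is therefore nonempty and has dimension at least $\dim P_S-1$.

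Finally, some job has placements $v\in V$ and $v'\notin V$. Lemma 5 with $X=\emptyset$ gives two complete schedules of different value, so the face is proper. □

## 5 Related research and conclusions

The characterization, the sets $L$, $M$, and $U$, and the notions of counterexample and nondecomposability are due to AHS. Lemma 3 isolates the exchange that they use to prove their Property 5. Lemma 1(a) is a standard fact about down-monotone polytopes [Hammer, Johnson, and Peled 1975]. The first assertion of Theorem 1 is the clique theorem of Padberg [1973]. The inequalities of Theorem 1 were introduced by Sousa and Wolsey [1992], whose result on when they induce facets of $P_S$ is not reproved here.

The closest later work is that of Waterer et al. [2002], to whom the node packing viewpoint and Corollary 1 belong. Our comparison with that paper rests on its stated results, not on a line-by-line comparison of proofs. Forcing coefficients along the edges of a connected graph is a standard technique for node packing polytopes; compare Chvátal [1975] and Cheng and Cunningham [1997]. We claim no novelty for it.

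The simplification comes from two sources. Properties 2 and 3 replace the separate derivations of the three structures. Lemma 4 replaces the construction of a spanning tree of directions for each structure, and it yields the 5-hole description without any reference to those structures. As in the AHS preprint, maximality and nondecomposability remain the criterion for a facet; we have not translated them into conditions on the parameters of the tables.

## References

J.M. van den Akker (1994). *LP-based solution methods for single-machine scheduling problems.* PhD thesis, Eindhoven University of Technology.

J.M. van den Akker, C.P.M. van Hoesel, and M.W.P. Savelsbergh (1997, 1999). A polyhedral approach to single-machine scheduling problems. METEOR Research Memorandum 002, Maastricht University, 1997; *Mathematical Programming 85* (1999), 541–572.

E. Balas (1985). On the facial structure of scheduling polyhedra. *Mathematical Programming Study 24*, 179–218.

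E. Cheng and W.H. Cunningham (1997). Wheel inequalities for stable set polytopes. *Mathematical Programming 77*, 389–421.

V. Chvátal (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B 18*, 138–154.

Y. Crama and F.C.R. Spieksma (1996). Scheduling jobs of equal length: complexity, facets and computational results. *Mathematical Programming 72*, 207–227.

P.L. Hammer, E.L. Johnson, and U.N. Peled (1975). Facets of regular 0-1 polytopes. *Mathematical Programming 8*, 179–206.

M.W. Padberg (1973). On the facial structure of set packing polyhedra. *Mathematical Programming 5*, 199–215.

J.P. de Sousa and L.A. Wolsey (1992). A time-indexed formulation of non-preemptive single-machine scheduling problems. *Mathematical Programming 54*, 353–367.

H. Waterer, E.L. Johnson, P. Nobili, and M.W.P. Savelsbergh (2002). The relation of time indexed formulations of single machine scheduling problems to the node packing problem. *Mathematical Programming 93*, 477–494.
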